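# Calibrated Flow Posteriors: A Sharp Criterion for Last-Layer Uncertainty in Robot Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching policy can report epistemic uncertainty by pushing a last-layer Laplace posterior through its sampler, and Coherent Moment Propagation (CoMP) does so without variance collapse. However, the posterior treats a regression loss as a likelihood, so it need not reflect how far the policy is from the expert. In this paper, for bounded actions and a linear head on fixed features, we: i) prove that its intervals reach nominal asymptotic coverage for every expert, dimension and well-specified head *if and only if* the time weight of the loss satisfies $w(t)\le t/(1-t)$, and that the standard weight understates the variance by a worst-case factor $\Theta(\sqrt D)$ on $[-1,1]^D$; ii) give finite-sample guarantees for every such weight, including a confidence ellipsoid that allows adaptive data collection and misspecification; and iii) show that for a well-specified head at one observation, as first the sample size and then the width grow, a continuous-time sampler with noise level $\eta$ and weight $t/(1-t)$ reports exactly $((1+\eta^2)/2\eta)^2$ times the variance of the sample mean of any non-constant bounded statistic. The reverse SDE is therefore exact, while the ODE's reported variance diverges. As an application, a well-specified SDE policy with $p$ last-layer weights of bounded norm certifies its error at every observation. It keeps its squared Hellinger distance to the slightly smoothed expert at $O(\varepsilon)$ with $\tilde O(p^2/\varepsilon)$ expert queries.

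## 1 Introduction

Robots controlled by flow matching policies (Lipman et al., 2023) need to know when to act and when to ask for help. A popular approach fits a Laplace posterior to the last layer and measures how much the output varies under it (Kou et al., 2024; Jazbec et al., 2025). Saavedra-Ruiz et al. (2026) showed that the weights must be held fixed along the sampler for this measurement to survive refinement of the solver. Their estimator, CoMP, closely matches the covariance of a posterior ensemble.

Agreement with a posterior ensemble validates the propagation, but it does not validate the posterior. What the robot needs is *coverage*: the expert's behavior should lie within the reported error bars. There is reason to doubt this. The flow matching residuals are not Gaussian, the regression inputs depend on the regression targets, and one demonstration is reused at every flow time.

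We show that coverage is governed by one inequality on the time weight of the loss. It does not involve the action dimension, the number of modes, or any Lipschitz constant. The loss used in practice violates it, and capping the weight on the first half of the flow repairs it.

Throughout, actions are bounded and the head is linear in fixed features. Our contributions are:

1. We determine the exact worst-case asymptotic overconfidence of every time weight over well-specified heads. The posterior is never overconfident precisely when $w(t)\le t/(1-t)$ (Theorem 1).
2. For these weights, we bound the coverage error at finite sample size for well-specified heads, and we give an anytime confidence ellipsoid for all heads (Theorem 2).
3. We compute the wide-head limit of the reported variance at a single observation, for well-specified heads and every sampler noise level. Among positive valid weights, exactly one pair of weight and noise level reports the variance of the sample mean (Theorem 3).
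4. For a well-specified SDE policy, we derive a Jacobian-free score that certifies its error and bounds the number of expert queries under adversarial observations (Theorem 4).

## 2 Preliminaries

**Flow matching.** Given an observation $o$, the expert draws an action chunk $a\in\mathbb R^D$ from $\pi^\star(\cdot\mid o)$. Let $x_0\sim\mathcal N(0,I)$ and $x_t=(1-t)x_0+ta$. The loss of a velocity field $u$ on one demonstration is

$$
\ell(u;o,a)\triangleq\int_0^1 w(t)\,\mathbb E_{x_0}\big\|u(x_t,t,o)-(a-x_0)\big\|^2\,dt. \tag{1}
$$

Its mean is minimized by $u^\star(x,t,o)\triangleq\mathbb E[a-x_0\mid x_t=x,o]$. The weight $w\ge0$ is lower semicontinuous, integrable and not identically zero. The standard choice is $w\equiv1$. We call $t/(1-t)$ the *likelihood weight*, and cut it off near $t=1$ to make it integrable.

**Last-layer posterior.** A *head* is a family $u_\theta=u_0+J\theta$ with $\theta\in\mathbb R^p$. Here $u_0$ is a frozen field of finite expected loss, and $J(x,t,o)\in\mathbb R^{D\times p}$ is bounded and measurable. The objective $\sum_{i\le n}\ell(u_\theta;o_i,a_i)+\frac\lambda2\|\theta\|^2$ is quadratic. Writing $\hat\theta_n$ for its minimizer, the Laplace posterior is $\mathcal N(\hat\theta_n,\Sigma_n)$ with

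$$
\Sigma_n^{-1}=\Lambda_n\triangleq\lambda I+\sum_{i\le n}A_i,\qquad A_i\triangleq2\int_0^1 w\,\mathbb E_{x_0}[J^{\mathsf T}J]\,dt .
$$

We also use $S_i\triangleq2\int_0^1 w\,\mathbb E_{x_0}[J^{\mathsf T}(a_i-x_0-u^\star)]\,dt$. Both integrands are evaluated on demonstration $i$.

We use two conditions:

- **(A1)** *Demonstrations.* Actions are bounded, and $u_0$ and $J$ are fixed before the data are seen. Given $o_i$ and the past, $a_i\sim\pi^\star(\cdot\mid o_i)$. The observation $o_i$ may depend on the past.
- **(A2)** *Well-specified head.* $u^\star=u_{\theta^\star}$ for some $\theta^\star$.

**Reported and actual variance.** A *read-out* is a continuously differentiable scalar function $F(\theta)$. The posterior reports the interval

$$
F(\hat\theta_n)\pm z\,\big(\nabla F(\hat\theta_n)^{\mathsf T}\Sigma_n\nabla F(\hat\theta_n)\big)^{1/2}. \tag{2}
$$

For example, let $F$ be a coordinate of the output $x_T$ of $T$ Euler steps, at a fixed seed and observation. The variance in (2) is then the corresponding diagonal entry of the CoMP-EKF covariance $P_T$ (Saavedra-Ruiz et al., 2026, Proposition 2).

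Suppose that the demonstrations are i.i.d., that (A1) and (A2) hold, and that $H\triangleq\mathbb EA_1\succ0$. Put $V\triangleq\mathbb E[S_1S_1^{\mathsf T}]$. Since $\hat\theta_n-\theta^\star=\Sigma_n(\sum_iS_i-\lambda\theta^\star)$, the laws of large numbers and the central limit theorem give the reported and actual asymptotic variances, scaled by $n$:

$$
v_{\rm rep}=\nabla F^{\mathsf T}H^{-1}\nabla F,\qquad v_{\rm act}=\nabla F^{\mathsf T}H^{-1}VH^{-1}\nabla F ,
$$

with gradients taken at $\theta^\star$. If $\nabla F\ne0$, then (2) covers $F(\theta^\star)$ with limiting probability $\mathbb P(\sqrt{v_{\rm act}}\,|Z|\le z\sqrt{v_{\rm rep}})$, where $Z\sim\mathcal N(0,1)$. The nominal level is $\mathbb P(|Z|\le z)$. We define the *overconfidence* of the head as

$$
\rho\triangleq\sup_F \frac{v_{\rm act}}{v_{\rm rep}}=\lambda_{\max}(H^{-1}V).
$$

## 3 Calibrated Flow Posteriors

In this section, we characterize the weights for which $\rho\le1$ always holds. We then turn the characterization into finite-sample guarantees.

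**One inequality decides coverage.**

**Theorem 1 (Calibration criterion).** *Take the supremum over all dimensions, experts, observation distributions and heads satisfying (A1), (A2) and $H\succ0$, with i.i.d. demonstrations. Then*

$$
\sup\rho=\sup_{0<t<1}\ w(t)\,\frac{1-t}{t}. \tag{3}
$$

*Moreover, the following are equivalent.*

*(a) $w(t)\le t/(1-t)$ for all $t$.*

*(b) For every dimension, every expert with bounded actions, every $o$ and every field $u$ of finite expected loss at $o$,*

$$
\mathbb E_{a\sim\pi^\star(\cdot\mid o)}\exp\big(\ell(u^\star;o,a)-\ell(u;o,a)\big)\le1. \tag{4}
$$

*(c) In every setting covered by (3), every interval (2) with $\nabla F(\theta^\star)\neq0$ has at least nominal limiting coverage.*

*See Appendix A.1 for the proof.*

*Proof sketch.* As $t$ grows, the interpolant reveals the variance of each statistic $\varphi(a)$ according to a probability measure over time. We show that the largest overconfidence for a given expert is the largest average of $w(t)(1-t)/t$ under these measures. This gives the upper bound in (3). In high dimension a statistic can be revealed almost entirely at any chosen time, which gives the lower bound.

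We call a weight *valid* if it satisfies (a). The clipped weight $\min\{1,t/(1-t)\}$ is valid and agrees with the standard one for $t\ge1/2$. Adopting it requires only a least-squares refit of the head.

**The guarantee holds at finite sample size.** Write $\Gamma_n\triangleq\log\det(\Lambda_n/\lambda)$ and $\|v\|_\Lambda^2\triangleq v^{\mathsf T}\Lambda v$. For a field $e$, let $\|e\|_i^2\triangleq2\int w\,\mathbb E_{x_0}\|e\|^2dt$ on demonstration $i$.

**Theorem 2 (Finite-sample coverage).** *Assume (A1) and let $w$ be valid.*

*(i) Assume also (A2), i.i.d. demonstrations, $\lambda=0$, $H\succ0$ and $A_1\preceq KH$ almost surely. For every non-constant linear read-out and every $z>0$, the coverage of (2) differs from its limit, which is at least nominal, by at most $C_z(Kp/n)^{1/4}$. The constant $C_z$ depends only on $z$. A singular $\Lambda_n$ counts as failure to cover.*

*(ii) Let $\lambda>0$, with no further assumption. With probability at least $1-\delta$, for all $n$ and all $\theta$,*

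$$
\|\hat\theta_n-\theta\|_{\Lambda_n}\le\sqrt{\Gamma_n+2\log(1/\delta)}+\Big(\lambda\|\theta\|^2+\sum_{i\le n}\|u_\theta-u^\star\|_i^2\Big)^{1/2}. \tag{5}
$$

*See Appendix A.2 for the proof.*

Under (A2) with $\|\theta^\star\|\le B_\theta$, the bound (5) places $\theta^\star$ in the posterior ellipsoid

$$
\mathcal E_n\triangleq\{\theta:\|\theta-\hat\theta_n\|_{\Lambda_n}\le\beta_n\},\qquad\beta_n\triangleq\sqrt{\Gamma_n+2\log(1/\delta)}+\sqrt\lambda B_\theta .
$$

Suppose that $u_0$ and $J$ are continuously differentiable in $x$, and let $P_T(\theta)$ be the CoMP-EKF covariance linearized at $\theta$. The mean value theorem then gives

$$
\big|v^{\mathsf T}\big(x_T(\hat\theta_n)-x_T(\theta^\star)\big)\big|\le\beta_n\max_{\theta\in\mathcal E_n}\big(v^{\mathsf T}P_T(\theta)\,v\big)^{1/2}.
$$

This holds simultaneously for all directions, seeds, step counts and observations, including observations unlike any in the data.

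**Beyond the last layer.** Inequality (4) does not use linearity. Consider any network with finite expected losses that contains $u^\star$ at $\theta^\star$. Let $\Pi$ be a prior and $L_n$ the summed loss. Under a valid weight, $\int e^{L_n(\theta^\star)-L_n}d\Pi$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, the sets $\{\theta:L_n(\theta)\le-\log\int e^{-L_n}d\Pi+\log(1/\delta)\}$ contain $\theta^\star$ for all $n$.

## 4 Evaluation

We evaluate the posterior by proof rather than by experiment, through three questions:

- **Q1:** How overconfident can the standard loss be? (§4.1)
- **Q2:** What does the posterior report as the head is widened? (§4.2)
- **Q3:** Can the reported uncertainty decide when to query the expert? (§4.3)

### 4.1 Overconfidence of the standard loss

By (3), no constant weight is valid, however small. The next result quantifies the failure for each expert.

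**Corollary 1 (Constant weights).** *Let $w\equiv w_0$ and fix one observation. Suppose the actions lie in a ball of radius $R$ and their covariance has largest eigenvalue $\sigma^2>0$. Then, over well-specified heads,*

$$
\tfrac\pi2\,w_0\,\sigma\ \le\ \sup\rho\ \le\ \sqrt\pi\,w_0\,R .
$$

For actions in $[-1,1]^D$ and $w\equiv1$, the worst case therefore lies between $1.57\sqrt D$ and $1.78\sqrt D$. The lower bound comes from an expert that chooses evenly between two opposite corners. At $D=350$, the chunk dimension of SmolVLA in Saavedra-Ruiz et al. (2026), a nominal 95% interval can have limiting coverage below 29%.

The heads used for the lower bound have a single feature. They therefore mislead every read-out with nonzero gradient, however faithfully it is propagated.

### 4.2 Response to a wider head

Saavedra-Ruiz et al. (2026) append features to the head and show that this cannot lower the predictive variance of the velocity. We ask where this process ends. Fix one observation, write $\mu=\pi^\star(\cdot\mid o)$, and change coordinates:

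$$
s=\frac{t^2}{(1-t)^2},\qquad y=\frac{t\,x}{(1-t)^2},\qquad m=x+(1-t)u. \tag{6}
$$

The sampler with noise level $\eta\ge0$ is

$$
dy_s=\Big[\frac{1+\eta^2}{2}\,m(y_s,s)+\frac{1-\eta^2}{2s}\,y_s\Big]ds+\eta\,dW_s,\qquad X=\lim_{s\to\infty}y_s/s, \tag{7}
$$

started as described in Appendix A.3. Here $\eta=0$ is the flow ODE and $\eta=1$ is the reverse SDE. Every $\eta$ generates $\mu$ when $m$ is the field $m^\star$ corresponding to $u^\star$.

We use the well-specified heads $m^\star+\sum_{j\le p}\theta_jh_j$, with linearly independent features $h_j\in C_c^\infty(\mathbb R^D\times(0,\infty);\mathbb R^D)$. These vanish near $t=1$, so the cutoff of the weight plays no role. We call the features *complete* if every field in $C_c^\infty$ is a limit of their finite linear combinations, uniformly together with first $y$-derivatives and with supports in a common compact set. Polynomials multiplied by an exhausting sequence of smooth cutoffs span such a family.

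**Theorem 3 (Fluctuation–dissipation law).** *Let $\mu$ have bounded support, let the demonstrations be i.i.d., and let the features be complete. Let $f$ be bounded and measurable with $\operatorname{Var}_\mu f>0$, and let $F(\theta)=\mathbb Ef(X)$ under (7).*

*(i) With the likelihood weight, as $p\to\infty$,*

$$
v_{\rm rep}\ \uparrow\ \Big(\frac{1+\eta^2}{2\eta}\Big)^2\operatorname{Var}_\mu f, \tag{8}
$$

*where the limit is $+\infty$ for $\eta=0$. For every $\eta>0$, $v_{\rm act}\to\operatorname{Var}_\mu f$.*

*(ii) Among all $\eta\ge0$ and all weights with $0<w\le t/(1-t)$, we have $v_{\rm rep}\to\operatorname{Var}_\mu f$ if and only if $\eta=1$ and $w=t/(1-t)$ almost everywhere.*

*See Appendix A.3 for the proof.*

*Proof sketch.* A wide posterior perturbs the drift like white noise. By Girsanov's theorem, its effect on $F$ is $(1+\eta^2)/2\eta$ times the integrand in the martingale representation of $f(X)$. By Itô's isometry, that integrand has squared norm $\operatorname{Var}_\mu f$.

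The factor in (8) depends on neither the expert, the statistic nor the dimension. With the reverse SDE, widening the head raises the reported variance to that of the sample mean of $f$ over the demonstrations, and the limiting coverage tends to the nominal level. With the ODE, the intervals remain valid but their width has no finite limit. Their scale is then set by the architecture.

### 4.3 Uncertainty-gated expert queries

Use the likelihood weight on $t<t_{\max}<1$ and weight zero afterwards. Let $\hat\pi_n(\cdot\mid o)$ be the law of $y_s/s$ at time $t_{\max}$, under the reverse SDE with weights $\hat\theta_n$. Let $\bar\pi^\star$ be the expert convolved with Gaussian noise of standard deviation $(1-t_{\max})/t_{\max}$. Define

$$
U_n(o)\triangleq\mathbb E\min\Big\{1,\ \beta_n^2\int_0^{t_{\max}}\frac{2t}{1-t}\operatorname{tr}\big(J\Sigma_nJ^{\mathsf T}\big)\,dt\Big\}, \tag{9}
$$

where the expectation is over the policy's own trajectories at $o$. This is a truncated SDE form of the velocity-field disagreement of Römer et al. (2026). It needs no state Jacobian. Since it is the mean of a $[0,1]$-valued variable, $O(1/\varepsilon)$ rollouts distinguish $U_n\le\varepsilon$ from $U_n\ge2\varepsilon$ with constant confidence, whatever $D$ is.

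The *gated policy* acts when $U_n(o)\le\varepsilon$. Otherwise it asks the expert for an action at $o$ and refits the head. We write $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Theorem 4 (Certified gating).** *Assume (A1), (A2), $\|\theta^\star\|\le B_\theta$, $\lambda>0$ and $\delta\le1/2$. Let an adaptive adversary choose the observations. With probability at least $1-2\delta$:*

*(i) For all $n$ and all $o$, $\ d_{\rm H}^2\big(\hat\pi_n(\cdot\mid o),\bar\pi^\star(\cdot\mid o)\big)\le5\,U_n(o)$.*

*(ii) At all times, the number $N$ of queries made by the gated policy satisfies*

$$
N\le\frac{12\,\beta_N^2\,\Gamma_N+6\log(1/\delta)}{\varepsilon}.
$$

*See Appendix A.4 for the proof.*

If $\operatorname{tr}A_i\le L$, then $\Gamma_N\le p\log(1+NL/(p\lambda))$. The total number of queries is thus $\tilde O\big(p(p+\lambda B_\theta^2+\log\frac1\delta)/\varepsilon\big)$, however long the robot runs. Whenever the policy acts, part (i) shows that any set of failing actions has probability at most twice its probability under $\bar\pi^\star$, plus $10\varepsilon$.

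## 5 Related Work

Laplace posteriors have been propagated through generative samplers by Kou et al. (2024), Jazbec et al. (2025), Gupta et al. (2026) and Saavedra-Ruiz et al. (2026). These works take the posterior as given. It is classical that a loss-based posterior (Bissiri et al., 2016) has the wrong spread when $V\ne H$ (Kleijn and van der Vaart, 2012). We are not aware of an earlier coverage criterion for flow matching losses, or of the limit (8).

Several ingredients at the likelihood weight are known. That weight makes the denoising loss a variational bound (Song et al., 2021; Kingma et al., 2021), which is essentially (4) in this special case. Chewi et al. (2025) prove asymptotic efficiency for parametric families of exact scores, whereas a neural head generally contains fields that are not the velocity of any distribution. Ding et al. (2026) relate the Hessian to the gradient noise through a fluctuation theorem. They also view the per-sample loss as an average of a pathwise loss, the mechanism of our Lemma 2. Kumar et al. (2025) handle dependence across noise levels by a martingale decomposition. The factor $(1+\eta^2)/2\eta$ is familiar from Girsanov bounds on sampling error (Albergo et al., 2025; Chen and Vanden-Eijnden, 2026). In Theorem 3 it gives an exact posterior variance.

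Our proofs use stochastic localization (El Alaoui and Montanari, 2022) and a standard all-or-nothing example (see Niles-Weed and Zadik, 2020). Inequality (4) is the strong central condition (Grünwald and Mehta, 2020). Given (4), the confidence sets follow by the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). Theorem 4 is a guarantee in the "knows what it knows" model of Li et al. (2008). Bagatella et al. (2025) analyze active fine-tuning under a Gaussian process model, while our expert may be arbitrarily multimodal.

## 6 Limitations

Our results have three main limitations. First, the features must be fixed before the demonstrations are seen, and the posterior must be centered at the minimizer of its own objective. Only Theorem 2(ii) and inequality (4) dispense with a well-specified model. Second, the loss integrates out $(t,x_0)$, and (A1) excludes overlapping chunks cut from one trajectory. Third, Theorems 3 and 4 concern continuous-time samplers, and Theorem 3 takes $n\to\infty$ before $p\to\infty$. We do not claim that the rates in Theorems 2(i) and 4(ii) are optimal.

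## 7 Conclusion

For well-specified linear heads, a flow matching posterior is protected against asymptotic overconfidence exactly when its loss weight is at most the likelihood weight. Under this condition, the covariance that CoMP propagates controls the real error. Combining the likelihood weight with the reverse SDE also makes the reported variance exact for wide heads, and it yields a policy that provably knows when to ask for help.

### AI use statement

This manuscript, including its proofs, was written by an AI system.

### Reproducibility statement

The paper contains no experiments. The four theorems and the corollary are proved in Appendices A.1–A.4.

## A Appendix

### A.1 Calibration criterion

This appendix proves Theorem 1 and Corollary 1. Lemma 1 and Proposition 1 compute the overconfidence for each expert, Lemma 2 gives (4), and Lemma 3 supplies the extremal experts.

Fix $o$ and let $a\sim\mu$ with $\|a\|\le R$. Let $B$ be an independent Brownian motion, and put $y_s=sa+B_s$, with filtration $\mathcal F_s$. Under (6), $(a,y_s)$ has the law of $(a,tx_t/(1-t)^2)$, and $m^\star(y,s)=\mathbb E[a\mid y_s=y]$. For bounded $\varphi$, put

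$$
g_\varphi(y,s)\triangleq\operatorname{Cov}(a,\varphi(a)\mid y_s=y)=\nabla_y\,\mathbb E[\varphi(a)\mid y_s=y].
$$

We use two facts from filtering theory (Fujisaki et al., 1972; El Alaoui and Montanari, 2022). The process $W_s=y_s-\int_0^sm^\star(y_r,r)\,dr$ is an $\mathcal F_s$-Brownian motion, and

$$
\mathbb E[\varphi(a)\mid\mathcal F_s]=\mathbb E[\varphi(a)\mid y_s]=\mathbb E\varphi+\int_0^sg_\varphi\cdot dW .
$$

Call $\varphi$ *standardized* if it is bounded with mean zero and variance one. Since $y_s/s\to a$, Itô's isometry shows that for such $\varphi$ the measure $\nu_\varphi(ds)\triangleq\mathbb E\|g_\varphi(y_s,s)\|^2ds$ is a probability measure, with

$$
\nu_\varphi([0,s])=1-\mathbb E\operatorname{Var}(\varphi\mid y_s). \tag{10}
$$

Set $\kappa(s)\triangleq w(t)(1-t)/t$, so that $w$ is valid exactly when $\kappa\le1$. Let $\langle h,h'\rangle_\kappa\triangleq\int\kappa\,\mathbb E[h\cdot h'](y_s,s)\,ds$, and drop the subscript when $\kappa\equiv1$. A velocity perturbation $e$ corresponds to $h=(1-t)e$. For $\|h\|_\kappa<\infty$, define

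$$
S(h)\triangleq\int_0^\infty\kappa\,\mathbb E[h\cdot(a-m^\star)\mid a]\,ds,\qquad A(h)\triangleq\int_0^\infty\kappa\,\mathbb E[\|h\|^2\mid a]\,ds .
$$

We have $a-m^\star=(1-t)(a-x_0-u^\star)$ and $(1-t)^2\kappa\,ds=2w\,dt$. Hence

$$
\ell(u^\star)-\ell(u^\star+e)=S(h)-\tfrac12A(h). \tag{11}
$$

For $e=Jv$, these quantities are $S(h)=v^{\mathsf T}S_1$ and $A(h)=v^{\mathsf T}A_1v$. By Cauchy–Schwarz, $S(h)^2\le2A(h)\,\ell(u^\star)$, and $\mathbb E\ell(u^\star)\le(R^2+D)\int w$. So $S(h)$ is integrable, and it is square integrable when $e$ is bounded.

**Lemma 1 (Duality).** *For bounded $\varphi$, $\ \mathbb E[\varphi(a)S(h)]=\langle h,g_\varphi\rangle_\kappa$. In particular, $\mathbb ES(h)=0$.*

*Proof.* Apply Fubini's theorem and condition on $y_s$, using $\mathbb E[\varphi(a)(a-m^\star)\mid y_s]=g_\varphi(y_s,s)$. ∎

**Proposition 1 (Overconfidence of one expert).** *If $\mu$ is not a point mass, the supremum of $\rho$ over well-specified heads equals $\rho_\mu\triangleq\sup_\varphi\int\kappa\,d\nu_\varphi$, taken over standardized $\varphi$.*

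*Proof.* Bounded functions are dense in $L^2(\mu)$. Lemma 1 and Cauchy–Schwarz therefore give

$$
\mathbb ES(h)^2=\sup_\varphi\langle h,g_\varphi\rangle_\kappa^2\le\rho_\mu\|h\|_\kappa^2=\rho_\mu\,\mathbb EA(h).
$$

Thus $V\preceq\rho_\mu H$ for every head.

Conversely, take a standardized $\varphi$ and a compact interval $I\subset(0,\infty)$ with $k\triangleq\int_I\kappa\,d\nu_\varphi>0$. Use the head with $u_0=u^\star$ and the single feature $h=g_\varphi\mathbf 1_I$, whose velocity form is bounded. Then $H=k$, and Lemma 1 gives $V\ge(\mathbb E[\varphi S(h)])^2=k^2$. So $\rho\ge k$. Now let $I$ exhaust $(0,\infty)$. ∎

**Lemma 2 (Exponential inequality).** *If $\kappa\le1$ and $\|h\|_\kappa<\infty$, then $\mathbb E\exp(S(h)-\frac12A(h))\le1$.*

*Proof.* Let $M=\int_0^\infty\kappa\,h\cdot dW$. Its quadratic variation is $\langle M\rangle=\int\kappa^2\|h\|^2ds\le\int\kappa\|h\|^2ds$. A stochastic exponential is a nonnegative supermartingale, so $\mathbb E\exp(M-\frac12\langle M\rangle)\le1$.

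Write $dW=dB+(a-m^\star)ds$. The integral against $B$ is an $L^2$ martingale in the filtration generated by $a$ and $B$, so its conditional mean given $a$ is zero. Hence $\mathbb E[M\mid a]=S(h)$ and $\mathbb E[\langle M\rangle\mid a]\le A(h)$. Jensen's inequality, conditionally on $a$, finishes the proof. ∎

**Lemma 3 (Revelation at a single time).** *Fix $s_0>0$. Let $\mu$ be uniform on the $2D$ points $\pm Re_j$, where the $e_j$ are the basis vectors and $R^2s_0=2\log D$. Let $\varphi(\pm Re_j)=\pm1$. As $D\to\infty$, $\nu_\varphi([0,s])$ tends to $0$ for $s<s_0$ and to $1$ for $s>s_0$.*

*Proof.* Put $b^2=R^2s=2(s/s_0)\log D$. Then $y_s/\sqrt s=\pm be_j+\mathbf Z$, with $\mathbf Z$ standard Gaussian.

*Case $s>s_0$.* Let $b'=(b+\sqrt{2\log D})/2$. With probability tending to one, coordinate $j$ has the correct sign and magnitude above $b'$. The probability that another coordinate exceeds $b'$ in magnitude is at most $2De^{-b'^2/2}\to0$. So $\varphi$ can be recovered with vanishing error probability, and (10) tends to $1$.

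*Case $s<s_0$.* Given $\varphi=\pm1$, the density of $y_s/\sqrt s$ relative to the standard Gaussian is $L_\pm=D^{-1}\sum_je^{\pm bZ_j-b^2/2}$. Choose $r\in(1,2]$ with $rs<s_0$. For independent centered variables, von Bahr and Esseen (1965) give $\mathbb E|\sum\xi_j|^r\le2\sum\mathbb E|\xi_j|^r$. Therefore

$$
\mathbb E|L_\pm-1|^r\le8D^{1-r}e^{r(r-1)b^2/2}=8D^{(r-1)(rs/s_0-1)}\to0 .
$$

By (10), $\nu_\varphi([0,s])\le\mathbb E|\mathbb E[\varphi\mid y_s]|=\frac12\mathbb E|L_+-L_-|\to0$. ∎

*Proof of Theorem 1.* Each $\nu_\varphi$ is a probability measure, so $\rho_\mu\le\sup\kappa$. Applying Proposition 1 at each $o$ and averaging gives $V\preceq(\sup\kappa)H$. Observations where $\mu$ is a point mass contribute $S=0$.

Conversely, let $0<k<\kappa(s_0)$. By lower semicontinuity, $\kappa>k$ on an interval around $s_0$. Lemma 3 then gives $\liminf_D\rho_\mu\ge k$. This proves (3).

Statement (c) says that $\rho\le1$ in every setting, so (a) and (c) are equivalent by (3). Lemma 2 and (11) show that (a) implies (b).

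Finally, assume (b). Apply it to $u^\star\pm\tau Jv$ and average the two inequalities. With $S=v^{\mathsf T}S_1$ and $A=v^{\mathsf T}A_1v$, we get $\mathbb E[\cosh(\tau S)e^{-\tau^2A/2}]\le1$. Therefore

$$
\mathbb E\Big[\Big(\frac{\tau^2S^2}{2}+\frac{\tau^4S^4}{24}\Big)e^{-\tau^2A/2}\Big]\le\mathbb E\big[1-e^{-\tau^2A/2}\big]\le\frac{\tau^2}{2}\mathbb EA. \tag{12}
$$

Dividing by $\tau^2$ and letting $\tau\to0$ gives $V\preceq H$, which is (c). ∎

*Proof of Corollary 1.* Here $\kappa(s)=w_0s^{-1/2}$ is decreasing, so it suffices to compare distribution functions in Proposition 1.

For the upper bound, Cauchy–Schwarz gives $\|g_\varphi\|^2\le R^2\operatorname{Var}(\varphi\mid y_s)$. By (10), the density of $\nu_\varphi$ is at most $R^2(1-\nu_\varphi([0,s]))$. Hence $\nu_\varphi([0,s])\le1-e^{-R^2s}$, and

$$
\int\kappa\,d\nu_\varphi\le w_0\int_0^\infty s^{-1/2}R^2e^{-R^2s}ds=\sqrt\pi\,w_0R .
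$$

For the lower bound, let $\varphi$ be the standardized top principal component of $a$. The best linear estimator of $\varphi$ from $y_s$ has squared error $1/(1+\sigma^2s)$. Thus $\nu_\varphi([0,s])\ge\sigma^2s/(1+\sigma^2s)$, and

$$
\int\kappa\,d\nu_\varphi\ge w_0\int_0^\infty\frac{\sigma^2s^{-1/2}}{(1+\sigma^2s)^2}\,ds=\frac\pi2w_0\sigma .\qquad∎
$$

### A.2 Finite-sample coverage

*Proof of Theorem 2(i).* Change basis so that $H=I$, and scale the read-out to be $v^{\mathsf T}\theta$ with $\|v\|=1$. Put $\varsigma^2=v^{\mathsf T}Vv\le1$ and $\epsilon=(Kp/n)^{1/4}$. We may assume that $\epsilon$ is below a constant depending on $z$.

Let $\bar A=n^{-1}\sum A_i$ and $\bar S=n^{-1/2}\sum S_i$. The interval covers exactly when

$$
|v^{\mathsf T}\bar A^{-1}\bar S|\le z\,(v^{\mathsf T}\bar A^{-1}v)^{1/2}.
$$

Since $\mathbb EA_1^2\preceq KI$ and $V\preceq I$,

$$
\mathbb E\|\bar A-I\|_F^2\le\epsilon^4,\qquad\mathbb E\|(\bar A-I)v\|^2\le K/n,\qquad\mathbb E\|\bar S\|^2\le p .
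$$

By Markov's inequality and Cauchy–Schwarz, with probability at least $1-2\epsilon$ we have both $\|\bar A-I\|\le\epsilon$ and $\|(\bar A-I)v\|\,\|\bar S\|\le\epsilon$. On this event, the identity $\bar A^{-1}=I+(I-\bar A)\bar A^{-1}$ gives

$$
|v^{\mathsf T}\bar A^{-1}\bar S-v^{\mathsf T}\bar S|\le2\epsilon,\qquad|(v^{\mathsf T}\bar A^{-1}v)^{1/2}-1|\le2\epsilon .
$$

Up to an error of $2\epsilon$, the coverage therefore lies between the two values $\mathbb P(|v^{\mathsf T}\bar S|\le z')$ at $z'=z\pm2(1+z)\epsilon$. Both thresholds are at least $z/2$. We compare these values with the limit $\mathbb P(\varsigma|Z|\le z)$.

If $\varsigma^2\le\epsilon$, Chebyshev's inequality puts all three probabilities within $4\epsilon/z^2$ of one.

Otherwise, (12) with $\tau^2=1/K$ gives $\mathbb E(v^{\mathsf T}S_1)^4\le12\sqrt e\,K\le20K$. Hence $\mathbb E|v^{\mathsf T}S_1|^3\le\varsigma\sqrt{20K}$. The Berry–Esseen theorem replaces $v^{\mathsf T}\bar S$ by $\varsigma Z$ at a cost of at most $2\sqrt{20K/n}/\varsigma^2\le9\epsilon$. The density of $\varsigma|Z|$ on $[z/2,\infty)$ is at most $1/z$ for every $\varsigma$. Replacing $z'$ by $z$ thus costs at most $2(1+z)\epsilon/z$. ∎

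*Proof of Theorem 2(ii).* Put $\Xi_n=\sum_{i\le n}S_i$. By (A1) and Lemma 2, for each $v$ the process $\exp(v^{\mathsf T}\Xi_n-\frac12v^{\mathsf T}(\Lambda_n-\lambda I)v)$ is a supermartingale started at one. Integrating over $v\sim\mathcal N(0,\lambda^{-1}I)$ gives the supermartingale $\exp(\frac12\|\Xi_n\|_{\Sigma_n}^2-\frac12\Gamma_n)$. By Ville's inequality, with probability at least $1-\delta$,

$$
\|\Xi_n\|^2_{\Sigma_n}\le\Gamma_n+2\log(1/\delta)\quad\text{for all }n.
$$

For any $\theta$ and $v$, the normal equations read

$$
v^{\mathsf T}\Lambda_n(\hat\theta_n-\theta)=v^{\mathsf T}\Xi_n-\lambda v^{\mathsf T}\theta-\sum_{i\le n}\langle Jv,u_\theta-u^\star\rangle_i ,
$$

where $\langle\cdot,\cdot\rangle_i$ is the inner product of $\|\cdot\|_i$. Since $\lambda\|v\|^2+\sum_i\|Jv\|_i^2=\|v\|^2_{\Lambda_n}$, Cauchy–Schwarz bounds the right side by $\|v\|_{\Lambda_n}$ times the right side of (5). Take $v=\hat\theta_n-\theta$. ∎

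### A.3 Fluctuation–dissipation law

This appendix proves Theorem 3. Lemma 4 constructs the samplers, and Propositions 2 and 3 compute the derivative of $F$ for $\eta>0$ and for $\eta=0$. We write $F'(h)$ for the derivative at $\theta^\star=0$ in the direction of the field $h$.

The field $m^\star$ is smooth, with $\|m^\star\|\le R$ and $\|\nabla_ym^\star\|=\|\operatorname{Cov}(a\mid y_s)\|\le R^2$. Put $\alpha=(1-\eta^2)/2$ and, for $\eta>0$, $c=(1+\eta^2)/2\eta$. For $\eta>0$, equation (7) means $y_s=s^\alpha Y_s$, where

$$
dY_s=\eta\,s^{-\alpha}\big(c\,m(s^\alpha Y_s,s)\,ds+dW_s\big),\qquad Y_0=0. \tag{13}
$$

Since $2\alpha<1$, this has a unique strong solution whenever $m$ is bounded and Lipschitz in $y$. For $\eta=0$, equation (7) means $y_{r^2}=r\zeta_r$, where $d\zeta_r/dr=m(r\zeta_r,r^2)$ and $\zeta_0=x_0$. This is the flow ODE, with $r=t/(1-t)$ and $\zeta=x/(1-t)$.

**Lemma 4 (Marginals).** *For $m=m^\star$ and every $\eta\ge0$, the sampler's $y_s$ has the law of $sa+B_s$. The limit $X$ exists almost surely and has law $\mu$.*

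*Proof.* For $\eta=0$, the first claim is the marginal-preserving property of flow matching.

For $\eta>0$, let $\tilde Y_s=\eta\int_0^sr^{-\alpha}(c\,a\,dr+dB_r)$. Since $\eta c=1-\alpha$ and $\eta^2=1-2\alpha$, we have $s^\alpha\tilde Y_s\sim\mathcal N(sa,sI)$ given $a$. We use Corollary 3.7 of Brunick and Shreve (2013). It concerns an Itô process whose drift and diffusion matrix are integrable on bounded time intervals. It states that the SDE whose coefficients are their conditional expectations given the current state has a weak solution with the same one-time marginals. For $\tilde Y$, that SDE is (13) with $m=m^\star$. Uniqueness gives the first claim.

For every $\eta$,

$$
d(y_s/s)=(1-\alpha)(m^\star-y_s/s)\,\frac{ds}{s}+\frac\eta s\,dW_s,\qquad\mathbb E\|m^\star-y_s/s\|\le\sqrt{D/s}.
$$

Both terms converge at infinity, so $X$ exists. Its law is $\mu$ because $y_s/s$ has the law of $a+x_0/\sqrt s$. ∎

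**Proposition 2 (Noisy samplers).** *For $\eta>0$, $F$ is smooth, and there is a field $g$ such that*

$$
F'(h)=c\,\langle g,h\rangle,\qquad\|g\|^2=\operatorname{Var}_\mu f,\qquad c\,\langle g,g_\varphi\rangle=\operatorname{Cov}_\mu(f,\varphi)
$$

*for all $h\in C_c^\infty$ and all bounded $\varphi$.*

*Proof.* By Girsanov's theorem, adding $h$ to $m^\star$ in (13) multiplies the path law by $\exp(c\int h\cdot dW-\frac{c^2}2\int\|h\|^2ds)$. So $F$ is smooth and $F'(h)=c\,\mathbb E[f(X)\int h\cdot dW]$.

*The integrand.* The martingale representation theorem gives $f(X)=\mathbb Ef(X)+\int_0^\infty G_s\cdot dW_s$. For $s,\Delta>0$,

$$
\mathbb E\Big[\frac1\Delta\int_s^{s+\Delta}G_r\,dr\ \Big|\ W_{[0,s]}\Big]=\frac1\Delta\,\mathbb E\big[f(X)(W_{s+\Delta}-W_s)\ \big|\ W_{[0,s]}\big].
$$

The right side is a function of $y_s$, because $X$ is determined by $y_s$ and the later increments of $W$. As $\Delta\to0$, the left side converges to $G_s$ in $L^2$ for almost every $s$. Hence $G_s=g(y_s,s)$ for some field $g$. Itô's isometry and Lemma 4 give the first two identities.

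*The third identity.* We may assume $\mathbb E\varphi=0$. For small $\epsilon$, the law $(1+\epsilon\varphi)\mu$ has the field

$$
m_\epsilon=m^\star+\frac{\epsilon\,g_\varphi}{1+\epsilon\,\mathbb E[\varphi\mid y_s=y]},
$$

and Lemma 4 applies to it. Let $f_0$ be bounded and continuous. Express the mean of $f_0(y_s/s)$ under $m_\epsilon$ once by Girsanov's theorem on $[0,s]$ and once by Lemma 4. Differentiating at $\epsilon=0$ gives

$$
c\,\mathbb E\Big[f_0(y_s/s)\int_0^sg_\varphi\cdot dW\Big]=\mathbb E\big[\varphi(a)f_0(a+x_0/\sqrt s)\big].
$$

Since $\|g_\varphi\|^2=\operatorname{Var}_\mu\varphi$ is finite, we may let $s\to\infty$. This yields $c\,\mathbb E[f_0(X)\int_0^\infty g_\varphi\cdot dW]=\mathbb E_\mu[\varphi f_0]$. Both sides integrate $f_0$ against a finite signed measure, so the identity extends to $f$. Its left side is then $c\langle g,g_\varphi\rangle$. ∎

**Proposition 3 (The ODE).** *For $\eta=0$, $F$ is smooth, $F'$ is continuous under the convergence that defines completeness, and $\sup_{h\in C_c^\infty}F'(h)^2/\|h\|^2=\infty$.*

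*Proof.* Let $\Phi_r$ be the flow of $\zeta$ under $m^\star$. It is a smooth diffeomorphism with $\|\nabla\Phi_r\|\le e^{R^2r^2/2}$. By Lemma 4, $\mathcal T(x)=\lim_r\Phi_r(x)/r$ exists for almost every $x$, and $\mathcal T(x_0)\sim\mu$. The relation

$$
h(r\Phi_r(x),r^2)=\nabla\Phi_r(x)\,b(x,r)
$$

defines a linear bijection $h\mapsto b$ of $C_c^\infty$.

Under $m^\star+h$, write $\zeta_r=\Phi_r(\xi_r)$. Then $d\xi_r/dr=b(\xi_r,r)$, and the output is $\mathcal T(\xi_\infty)$. The density of $\xi_\infty$ is smooth in $(\theta,x)$, and it equals the Gaussian density $q$ outside a fixed compact set. So $F$ is smooth, and

$$
F'(h)=-\int f(\mathcal T(x))\operatorname{div}(q\,\bar b)(x)\,dx,\qquad\bar b\triangleq\int_0^\infty b(\cdot,r)\,dr .
$$

This formula gives the continuity claim.

Since $\operatorname{Var}_\mu f>0$, the function $f\circ\mathcal T$ is not almost everywhere constant, so its distributional gradient is nonzero. Hence the integral is nonzero for some $\bar b\in C_c^\infty(\mathbb R^D;\mathbb R^D)$. Take $b(x,r)=\chi(r)\bar b(x)$, with $\chi\in C_c^\infty(0,1)$ and $\int\chi=1$. Then $F'(h)$ does not depend on $\chi$, while

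$$
\|h\|^2\le e^{R^2}\|\bar b\|_\infty^2\int_0^12r\,\chi(r)^2\,dr .
$$

The last integral equals $2/\log(1/\epsilon)$ for $\chi=\mathbf 1_{(\epsilon,1)}/(r\log(1/\epsilon))$. Smooth approximations of these functions make it arbitrarily small. ∎

*Proof of Theorem 3.* Let $\mathcal H_p$ be the span of the first $p$ features. Since $H_{jk}=\langle h_j,h_k\rangle_\kappa$,

$$
v_{\rm rep}=\sup_{h\in\mathcal H_p}\frac{F'(h)^2}{\|h\|_\kappa^2},\qquad v_{\rm act}=\mathbb ES(h^{(p)})^2, \tag{14}
$$

where $h^{(p)}\in\mathcal H_p$ represents $F'$ on $\mathcal H_p$ in the inner product $\langle\cdot,\cdot\rangle_\kappa$. By completeness, the union of the $\mathcal H_p$ is dense for the norm $\|\cdot\|$.

*(i)* Let $\kappa\equiv1$. For $\eta=0$, Proposition 3 and completeness give $v_{\rm rep}\uparrow\infty$.

For $\eta>0$, $h^{(p)}$ is the orthogonal projection of $cg$ onto $\mathcal H_p$. So $v_{\rm rep}=\|h^{(p)}\|^2\uparrow c^2\operatorname{Var}_\mu f$, which is (8). For standardized $\varphi$, Lemma 1 and Proposition 2 give

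$$
\big|\mathbb E\big[\varphi\,(S(h^{(p)})-f)\big]\big|=|\langle h^{(p)}-cg,g_\varphi\rangle|\le\|h^{(p)}-cg\|\to0 .
$$

The bound is uniform in $\varphi$, so $S(h^{(p)})\to f-\mathbb E_\mu f$ in $L^2(\mu)$. Hence $v_{\rm act}\to\operatorname{Var}_\mu f$.

*(ii)* Sufficiency is part (i). By (14), lowering $\kappa$ can only raise $v_{\rm rep}$. The factor in (8) exceeds one unless $\eta=1$, so $\eta=1$ is necessary.

For $\eta=1$, Proposition 2 gives $\langle g,g_f\rangle=\operatorname{Var}_\mu f=\|g\|^2=\|g_f\|^2$, so $g=g_f$. Moreover, $\mathbb E\|g_f(y_s,s)\|^2>0$ for every $s>0$. Otherwise $\mathbb E[f\mid y_s]$ would be constant, so a Gaussian convolution of the signed measure $(f-\mathbb E_\mu f)\mu$ would vanish. Fourier transformation would then force $\operatorname{Var}_\mu f=0$.

Consequently, if $\kappa<1$ on a set of positive measure, then $\|g\|_\kappa<\|g\|$. Letting $h\to g$ in (14) gives $\lim v_{\rm rep}\ge\|g\|^4/\|g\|_\kappa^2>\operatorname{Var}_\mu f$. ∎

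### A.4 Certified gating

The score (9) is computed on the policy's trajectories, whereas a query supplies information on the expert's. Lemma 5 compares the two by stopping each trajectory when its accumulated uncertainty reaches one.

Fix $n$ and $o$, and let $\bar s$ correspond to $t_{\max}$. Let $P$ and $P^\star$ be the laws on $[0,\bar s]$ of $dy=m\,ds+dW$, $y_0=0$, with $m=m_{\hat\theta_n}$ and $m=m^\star$ respectively. By (A1) and (A2) both drifts are bounded, so these laws are unique and equivalent to Wiener measure. By Appendix A.1, $P^\star$ is the law of $sa+B_s$. Put

$$
Q_s\triangleq\beta_n^2\int_0^s(1-t)^2\operatorname{tr}(J\Sigma_nJ^{\mathsf T})\,ds',\qquad q\triangleq\min\{1,Q_{\bar s}\},
$$

where $t$ is the flow time of $s'$. Then $U\triangleq U_n(o)=\mathbb E_Pq$. Let $U^\star\triangleq\mathbb E_{P^\star}q$.

**Lemma 5 (Change of trajectory law).** *If $\theta^\star\in\mathcal E_n$, then $U/3\le U^\star\le3U$ and $d_{\rm H}^2(P,P^\star)\le5U$.*

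*Proof.* Let $\tau=\inf\{s:Q_s\ge1\}\wedge\bar s$, so that $q=Q_\tau$ is $\mathcal F_\tau$-measurable. Since

$$
\|J(\hat\theta_n-\theta^\star)\|^2\le\beta_n^2\operatorname{tr}(J\Sigma_nJ^{\mathsf T}),
$$

we have $\int_0^\tau\|m_{\hat\theta_n}-m^\star\|^2ds\le q$ on every path.

Let $d_\tau$ be the Hellinger distance between the restrictions of $P$ and $P^\star$ to $\mathcal F_\tau$. Its square is at most the KL divergence in either direction. Girsanov's theorem therefore gives $d_\tau^2\le\frac12\min\{U,U^\star\}$. Because $0\le q\le1$, the triangle inequality in $L^2$ gives $|\sqrt U-\sqrt{U^\star}|\le d_\tau$. The first claim follows, since $(1+2^{-1/2})^2<3$.

On $\{\tau=\bar s\}$, the densities of $P$ and $P^\star$ equal their stopped versions. On $\{\tau<\bar s\}$, we have $q=1$. Hence

$$
d_{\rm H}^2(P,P^\star)\le d_\tau^2+P(\tau<\bar s)+P^\star(\tau<\bar s)\le\tfrac12U+U+3U\le5U .\qquad∎
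$$

*Proof of Theorem 4.* By Theorem 2(ii), with probability at least $1-\delta$ we have $\theta^\star\in\mathcal E_n$ for all $n$. If querying stops, we pad the data with terms $A_i=0$, $S_i=0$. On this event, part (i) follows from Lemma 5, since the map $y\mapsto y_{\bar s}/\bar s$ cannot increase the Hellinger distance.

For part (ii), let

$$
\xi_k\triangleq\min\{1,\beta_{k-1}^2\operatorname{tr}(\Sigma_{k-1}A_k)\},
$$

and let $\mathbb E_k$ condition on the past and on the $k$-th queried observation. Under $P^\star$ we have $\mathbb E[Q_{\bar s}\mid a]=\beta_{k-1}^2\operatorname{tr}(\Sigma_{k-1}A_k)$. Jensen's inequality and Lemma 5 then show that, on the same event, every query satisfies

$$
\mathbb E_k\xi_k\ge U^\star\ge U/3>\varepsilon/3 .
$$

Since $0\le\xi_k\le1$, we have $\mathbb E_ke^{-\xi_k}\le e^{-\mathbb E_k\xi_k/2}$. By Ville's inequality, with probability at least $1-\delta$,

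$$
\sum_{k\le N}\mathbb E_k\xi_k\le2\sum_{k\le N}\xi_k+2\log(1/\delta)\quad\text{for all }N .
$$

Finally, $\beta_k$ is nondecreasing, and $\beta_k\ge1$ because $\delta\le1/2$. We use $\min\{1,x\}\le2\log(1+x)$ and $1+\operatorname{tr}M\le\det(I+M)$ for $M\succeq0$. These give $\xi_k\le2\beta_N^2(\Gamma_k-\Gamma_{k-1})$ for $k\le N$. Summing over $k$ yields

$$
N\varepsilon/3\le4\beta_N^2\Gamma_N+2\log(1/\delta),
$$

which is the claimed bound. ∎
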